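# Support Capacity of Nonnegative and Signed ℓ₁ Paths: A Phase Transition at Condition Number 3+2√2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many sign patterns one $\ell_1$ regularization path can visit when the cost on $\mathbb R^d$ is $\mu$-strongly convex and $L$-smooth. Put $p=((L-\mu)/(L+\mu))^2$ and $B_d=\sum_{i<pd}\binom di$. Under a nonnegativity constraint the maximum lies between $B_d$ and $1+\lceil1/p\rceil B_d$. Without the constraint it is of order $B_d+\Lambda^d$, where $\Lambda^{-1}+2\Lambda^{-1/p}=1$. Both counts change regime at $L/\mu=3+2\sqrt2$. Below this value they have the same order, and every path misses all but an exponentially small fraction of the supports. Above it a single nonnegative path can visit almost all $2^d$ supports, and a signed path can visit exponentially more patterns. Quadratic costs fall short of these counts by an exponential factor at every condition number. The excess necessarily concentrates near at most $d$ values of the penalty.

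## I. Introduction

Sparse regression, long-only portfolio design and feature selection are usually run over a range of penalty weights. The sign patterns met along the way are the candidate models. Their number bounds from below the work of any method that follows the path through every change of active set.

For quadratic costs the path is piecewise affine [2], [7]. Mairal and Yu [3] proved that the Lasso path has $(3^d+1)/2$ segments in the worst case, following an exponential bound for support vector machines [4]. Normalized data are studied in [6], and Gaussian perturbation of the design makes the count polynomial [5]. These results do not give the worst case at a prescribed condition number, and they rely on the affine structure.

For non-quadratic costs the path is curved and is traced by predictor–corrector methods [8]. Smooth convex costs can have pathological regularization paths [9], but we know of no sharp count of their sign patterns.

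The question arises from the flow of Li, Guo and Meng [1] for distributed nonnegative sparse optimization. They describe its equilibrium as a Bregman projection onto the orthant, and note that the constraint replaces the two-sided $\ell_1$ threshold by a one-sided one. Their local stability certificate depends on the active set. We ask how many active sets a sweep of the penalty can produce under their assumptions, and whether the one-sided threshold lowers that number. There are three contributions.

1. *The one-sided count.* It equals the volume of a Hamming ball of radius $pd$, up to a factor independent of $d$.

2. *The two-sided count.* A second mechanism, acting near zero penalty, contributes $\Lambda^d$ patterns. The orthant lowers the count by more than a constant factor if and only if $L/\mu>3+2\sqrt2$ (Theorem 1).

3. *Localization.* Away from at most $d$ penalty values, the exponential rate is at most $2^{pd}$. For quadratic costs this bound covers the entire path (Theorem 2).

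Several tools are borrowed. We use the intersection theorem of Ray-Chaudhuri and Wilson [11] and Shannon's count of words with unequal letter costs [12]. Counting patterns on short parameter windows appears in [5], and bounding selected variables by eigenvalue ratios appears in [10]. Building a worst-case cost by interpolation is in the spirit of [9], [13].

Section II fixes notation. Section III restricts support changes, Section IV builds the extremal costs, and Section V proves the two theorems. Section VI concludes.

## II. Problem Formulation

Let $F\in C^2(\mathbb R^d)$ satisfy $\mu I\preceq\nabla^2F\preceq LI$, with $\chi=L/\mu>1$. For $\kappa\ge0$, the *one-sided* and *two-sided* paths are
$$
\mathbf x(\kappa)=\arg\min_{\mathbf x\ge\mathbf 0}F(\mathbf x)+\kappa\mathbf 1^\top\mathbf x,
\qquad
\mathbf x(\kappa)=\arg\min_{\mathbf x\in\mathbb R^d}F(\mathbf x)+\kappa\|\mathbf x\|_1 .
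$$
When $F$ is the average of the local costs, the first is the equilibrium branch of the flow in [1, Prop. 2]. The *pattern* at $\kappa$ is $\operatorname{sign}\mathbf x(\kappa)$, and $S(\kappa)$ is the support.

**Definition 1 (Capacity).** $M_+(d,\chi)$ and $M_\pm(d,\chi)$ are the largest numbers of distinct patterns on $\kappa>0$, over all such $F$, for the one-sided and the two-sided path.

Set
$$
\delta=\frac{\chi-1}{\chi+1},\qquad p=\delta^2,\qquad r=\frac p{1-p},\qquad B_d=\sum_{0\le i<pd}\binom di ,
$$
and let $\Lambda\in(1,3)$ be the root of
$$
\Lambda^{-1}+2\Lambda^{-1/p}=1. \tag{1}
$$
Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\chi$. With $b(p)=p^{-p}(1-p)^{-(1-p)}$, standard binomial estimates give
$$
B_d=\begin{cases}\Theta\big(d^{-1/2}b(p)^d\big),&p<1/2,\\ (1/2-o(1))\,2^d,&p=1/2,\\ (1-o(1))\,2^d,&p>1/2.\end{cases} \tag{2}
$$

After multiplying $F$ and $\kappa$ by $2/(L+\mu)$, we may assume $\mu=1-\delta$ and $L=1+\delta$. Put $\mathbf u(\kappa)=\mathbf x(\kappa)-\nabla F(\mathbf x(\kappa))$. The optimality conditions of the two problems read
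$$
\mathbf x=[\mathbf u-\kappa\mathbf 1]_+,\qquad
\mathbf x=[\mathbf u-\kappa\mathbf 1]_+-[-\mathbf u-\kappa\mathbf 1]_+ . \tag{3}
$$
The *margins* are the functions $u_j-\kappa$ and, on the two-sided path, also $-u_j-\kappa$. The set of positive margins determines the pattern. We write $g_j$ for the largest margin of coordinate $j$, so that $|x_j|=[g_j]_+$.

**Remark 1 (The projection centre).** The one-sided path is the Bregman projection of $\mathbf z_\kappa=\arg\min_{\mathbb R^d}(F+\kappa\mathbf 1^\top\mathbf x)$ onto the orthant [1, Prop. 4]. The discussion after [1, Cor. 1] identifies support changes with zero crossings of $\mathbf z_\kappa$, but this fails for coupled costs. For $F=x_1^2+x_1x_2+x_2^2-3x_1-2x_2$, the crossings are at $\kappa=4,1$ and the support changes at $\kappa=3,1$. The count therefore cannot be read from $\mathbf z_\kappa$.

## III. Support Changes Along the Path

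### A. A Two-Point Inequality

Let $V=1+\delta\sqrt d/(1-\delta)=O(\sqrt d)$.

**Lemma 1 (Two-Point Inequality).** On either path, let $\kappa>\kappa'\ge0$ and $\tau=\kappa-\kappa'$. Let $\Delta$ denote the value at $\kappa$ minus the value at $\kappa'$, and set
$$
T_j=\big((\Delta u_j)^2-p(\Delta x_j)^2\big)/\tau^2 .
$$

(i) $\sum_jT_j\le0$, and $T_j\ge-r$ for every $j$.

(ii) $\|\Delta\mathbf u\|\le(V-1)\tau$. Every margin and every $x_j$ is $V$-Lipschitz.

(iii) If $S(\kappa)\setminus S(\kappa')$ is nonempty, its size is less than $r|S(\kappa')|$ and less than $pd$.

*Proof.* Since $\|I-\nabla^2F\|\le\delta$,
$$
\|\Delta\mathbf u\|\le\delta\|\Delta\mathbf x\|, \tag{4}
$$
which says $\sum_jT_j\le0$. By (3), $|\Delta x_j|\le|\Delta u_j|+\tau$. Hence $T_j\ge\min_a\{a^2-p(a+1)^2\}$. The minimum is attained at $a=r$, where
$$
r^2-p(1+r)^2=-r. \tag{5}
$$
Also $\|\Delta\mathbf x\|\le\|\Delta\mathbf u\|+\tau\sqrt d$, which with (4) gives (ii).

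The function $g_j+\kappa$ is $u_j$ or $|u_j|$, so
$$
|\Delta u_j|\ge\tau+g_j(\kappa)-g_j(\kappa'). \tag{6}
$$
For $j\in S(\kappa)\setminus S(\kappa')$ this gives $|\Delta u_j|\ge\tau+|\Delta x_j|$ with $\Delta x_j\ne0$, and so $T_j>1$. Outside both supports $T_j\ge0$. Summing, the number $n$ of dropped coordinates satisfies $n<r|S(\kappa')|\le r(d-n)$, and therefore $n<pd$. ∎

### B. Counting Supports

We use the following theorem [11]. If distinct members of a family of $m$-subsets of an $n$-set intersect in exactly $s$ different sizes, then the family has at most $\binom ns$ members.

**Proposition 1 (Support Bound).** Either path has at most $1+\lceil1/p\rceil B_d$ distinct supports.

*Proof.* There are $B_d$ sets of size greater than $(1-p)d$, and one empty set.

Fix $1\le m\le(1-p)d$ and put $\ell_m=\lceil rm\rceil-1$, so that $\ell_m<pd\le d-m$. By Lemma 1(iii), distinct supports $S,S'$ of size $m$ satisfy $1\le|S\setminus S'|\le\ell_m$. Their intersections thus take $s\le\min\{\ell_m,m\}$ sizes. As $s\le\ell_m\le d-s$, there are at most $\binom ds\le\binom d{\ell_m}$ supports of size $m$.

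Each value of $\ell_m$ occurs for at most $\lceil1/r\rceil=\lceil1/p\rceil-1$ values of $m$. Summing over $m$ proves the claim. ∎

### C. Counting Signed Words

Give the letter $0$ weight $1$, and the letters $+$ and $-$ weight $1/p=1+1/r$. A word of length $\ell$ with $n$ nonzero letters then has weight $\ell+n/r$. Let $W(t)$ count the words of weight at most $t$, including the empty word.

**Lemma 2 (Word Count).** For $t\ge-1/p$,
$$
\Lambda^t\le2W(t)+1\le\Lambda^{t+1/p}.
$$

*Proof.* This holds on $[-1/p,0)$, where $W=0$. For $t\ge0$, removing the first letter gives $W(t)=1+W(t-1)+2W(t-1/p)$. Thus $Z=2W+1$ satisfies $Z(t)=Z(t-1)+2Z(t-1/p)$. By (1), so does $\Lambda^t$, and induction on $\lfloor t\rfloor$ finishes the proof. ∎

## IV. Design of Extremal Costs

### A. Interpolation Across Scales

Gradient data placed at well-separated distances from a common centre can be prescribed independently.

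**Lemma 3 (Multiscale Interpolation).** For each $\delta_0\in[0,\delta)$ there is $R>1$ with the following property. Let $\mathbf y_1,\dots,\mathbf y_N\ne\mathbf 0$ and $\mathbf v_1,\dots,\mathbf v_N$ satisfy
$$
\|\mathbf v_i-\mathbf y_i\|\le\delta_0\|\mathbf y_i\|,\qquad\|\mathbf y_{i+1}\|\le\|\mathbf y_i\|/R .
$$
Then some $G\in C^\infty(\mathbb R^d)$ with Lipschitz Hessian satisfies $\|\nabla^2G-I\|\le\delta$ and $\nabla G(\mathbf y_i)=\mathbf v_i$ for all $i$.

*Proof.* Choose a symmetric $\mathbf E_i$ with $\mathbf E_i\mathbf y_i=\mathbf v_i-\mathbf y_i$ and $\|\mathbf E_i\|\le\delta_0$. A multiple of a reflection or of the identity will do.

Fix a smooth $\phi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ near $0$. For $\sigma\ge1$, define the logarithmic cutoffs $\phi_i(\mathbf y)=\phi\big(\sigma^{-1}\log(\|\mathbf y\|/\|\mathbf y_i\|)\big)$, with $\phi_i(\mathbf 0)=0$, and put
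$$
G(\mathbf y)=\tfrac12\|\mathbf y\|^2+\tfrac12\sum_i\phi_i(\mathbf y)\,\mathbf y^\top\mathbf E_i\mathbf y .
$$
For $R=e^{2\sigma}$, the $\phi_i$ have disjoint compact supports that avoid the origin. Hence $G$ is smooth, its Hessian is Lipschitz, and $\nabla G(\mathbf y_i)=\mathbf v_i$.

With $C$ depending only on $\phi$, we have $\|\nabla\phi_i\|\le C/(\sigma\|\mathbf y\|)$ and $\|\nabla^2\phi_i\|\le C/(\sigma\|\mathbf y\|^2)$. The product rule gives $\|\nabla^2G-I\|\le\delta_0+3C/\sigma$, which is at most $\delta$ for large $\sigma$. ∎

### B. Two Mechanisms

The first construction accumulates at a positive penalty, and the second at zero penalty.

**Proposition 2 (A Hamming Ball on One Path).** There is an admissible $F$ for which both paths visit every support of size greater than $(1-p)d$. Thus $M_+,M_\pm\ge B_d$.

*Proof.* Let $|S|=m>(1-p)d$, so that $d-m<rm$. For $\theta\in(0,1)$ define
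$$
(y^S_j,v^S_j)=\begin{cases}(1+r,\ 1),&j\in S,\\(0,\ 1+\theta),&j\notin S.\end{cases}
$$
By (5),
$$
\|\mathbf v^S-\mathbf y^S\|^2-p\|\mathbf y^S\|^2=(d-m)(1+\theta)^2-rm .
$$
Fix $\theta$ so small that this is negative for all such $S$. One $\delta_0<\delta$ then serves all the pairs.

List the sets as $S_1,S_2,\dots$ and put $t_i=Q^{-i}$. For large $Q\ge2$, Lemma 3 applies to $(t_i\mathbf y^{S_i},t_i\mathbf v^{S_i})$. Let $F=G-\mathbf 1^\top\mathbf x$ and $\kappa_i=1-t_i$. At $\mathbf x=t_i\mathbf y^{S_i}$,
$$
\nabla F(\mathbf x)+\kappa_i\mathbf 1=t_i(\mathbf v^{S_i}-\mathbf 1).
$$
This vector vanishes on $S_i$ and equals $\theta t_i\in(0,2\kappa_i)$ elsewhere. These are the optimality conditions of both problems. ∎

**Proposition 3 (Signed Words on One Path).** For $d\ge2$, $M_\pm\ge W(d-2)$.

*Proof.* *Step 1: patterns.* To a word $\omega$ of weight at most $d-2$, with length $\ell$ and $n$ nonzero letters, assign the pattern
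$$
\mathbf s=(\underbrace{+,\dots,+}_{m},0,\omega),\qquad m=d-1-\ell .
$$
Then $m\ge1+n/r$, so $n<rm$. Different words give different patterns, because $\omega$ is what follows the first zero. List the patterns as $\mathbf s_1,\dots,\mathbf s_N$ with $m_1\le\dots\le m_N$.

*Step 2: scales.* Let $Q>1+r$ and $\kappa_i=Q^{-2i}$. Put $x^\circ_j=Q^{1-2i(j)}$, where $i(j)$ is the least $i$ with $m_i\ge j$. If there is no such $i$, put $x_j^\circ=0$. Then
$$
x^\circ_j\ge Q\kappa_i\quad(j\le m_i),\qquad 0\le x^\circ_j\le\kappa_i/Q\quad(j>m_i).
$$
For $\theta>0$, let $\mathbf x_i$ have entries $x_j^\circ-(1+r)\kappa_i$ for $j\le m_i$ and $\theta\kappa_is_{ij}$ for $j>m_i$. Its pattern is $\mathbf s_i$.

*Step 3: interpolation.* Set $\mathbf y_i=\mathbf x_i-\mathbf x^\circ$ and $\mathbf v_i=-\kappa_i\mathbf s_i$. As $\theta\to0$ and $Q\to\infty$, the entries of $\mathbf y_i/\kappa_i$ tend to $-(1+r)$ for $j\le m_i$ and to $0$ otherwise. By (5),
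$$
\kappa_i^{-2}\big(\|\mathbf v_i-\mathbf y_i\|^2-p\|\mathbf y_i\|^2\big)\to n_i-rm_i<0 .
$$
Choose $\delta_0<\delta$ larger than all the limits of $\|\mathbf v_i-\mathbf y_i\|/\|\mathbf y_i\|$. Lemma 3 then applies for small $\theta$ and large $Q$.

The cost $F(\mathbf x)=G(\mathbf x-\mathbf x^\circ)$ satisfies $\nabla F(\mathbf x_i)=-\kappa_i\operatorname{sign}\mathbf x_i$. Hence $\mathbf x_i$ is the two-sided solution at $\kappa_i$. ∎

**Remark 2 (Nondegeneracy).** In both constructions every margin is nonzero at $\kappa_i$, so each pattern holds on an open interval. Taking all local costs equal to $F$ meets the cost assumptions of [1]. The list in Proposition 2 may have any order and may contain repetitions. For $pd>1$ the number of support *changes* is therefore unbounded, which is why Definition 1 counts distinct patterns.

## V. Capacity Analysis

### A. The Two-Sided Upper Bound

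The two mechanisms add but cannot be multiplied.

**Proposition 4 (Pattern Bound).** $M_\pm=O(B_d+\Lambda^d)$.

*Proof.* We may assume that $d$ is large. Let $\mathbf x^\circ=\mathbf x(0)=\mathbf u(0)$. At a given $\kappa>0$, call coordinate $j$ *large* if $|x_j^\circ|\ge d\kappa$ and *small* if $|x_j^\circ|\le\epsilon\kappa$, where $\epsilon=d^{-2}$. Call $\kappa$ *separated* if every coordinate is large or small.

*Step 1: separated parameters.* Apply Lemma 1 with $\kappa'=0$. Suppose a large coordinate has $\operatorname{sign}x_j\ne\operatorname{sign}x_j^\circ$. Then $y=|x_j-x_j^\circ|/\kappa\ge d$, and $|u_j-x_j|\le\kappa$ gives
$$
T_j\ge(y-1)^2-py^2>rd .
$$
This contradicts Lemma 1(i). Large coordinates therefore carry the signs of $\mathbf x^\circ$.

A small coordinate with $x_j=0$ has $T_j\ge-\epsilon^2$. A small coordinate with $y=|x_j|/\kappa>0$ has
$$
T_j\ge(y+1-\epsilon)^2-(y+\epsilon)^2\ge1-2\epsilon .
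$$
If $m$ coordinates are large and $n$ small ones are nonzero, Lemma 1(i) yields $n\le rm+2d\epsilon\le rm+1$. The signs of the small coordinates thus form a word of weight $d-m+n/r\le d+1/r$.

This word determines the pattern. Its length gives $m$, and $m$ identifies the set of large coordinates because these sets are nested. Separated parameters therefore give at most $W(d+1/r)=O(\Lambda^d)$ patterns.

*Step 2: windows.* The other parameters lie in the intervals $(|x_j^\circ|/d,\ d^2|x_j^\circ|)$. They are covered by $O(d^3\log d)$ windows of the form $[(1-\epsilon)^{i+1},(1-\epsilon)^i]$, $i\in\mathbb Z$.

If $x_j$ has opposite signs at $\kappa>\kappa'$, then $|\Delta u_j|>\kappa$, and Lemma 1(ii) gives $\kappa-\kappa'>\kappa/V$. Consequently,
$$
\text{on }[(1-1/V)\kappa,\ \kappa]\text{ the support determines the pattern.} \tag{7}
$$
This applies to each window, since $\epsilon\le1/V$.

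Put $\vartheta=(1-p)/4$. Call a window *rich* if more than $(1-\vartheta)d$ coordinates enter or leave the support in it, and *poor* otherwise.

*Step 3: poor windows.* In a poor window the supports differ only on a set of $n\le(1-\vartheta)d$ coordinates. Apply [11] and Lemma 1(iii) to their traces on this set. The number of supports of a given size is at most
$$
\max_{s<pd}\binom ns\le\max_{s<pd}(1-\vartheta)^s\binom ds
\le\max\big\{(1-\vartheta)^{pd/2}B_d,\ b(p/2)^d\big\},
$$
where the last step separates $s\ge pd/2$ from $s<pd/2$. By (2), both terms are exponentially smaller than $B_d$. There are $d+1$ sizes and polynomially many windows, so the poor windows give $o(B_d)$ patterns in total.

*Step 4: rich windows.* Take two rich windows with right endpoints $\kappa>\kappa'$. There is a set $A$ of more than $(1+p)d/2$ coordinates for which $g_j$ has a zero in each window. For $j\in A$, both $|g_j(\kappa)|$ and $|g_j(\kappa')|$ are at most $\eta=V\epsilon\kappa$. Thus $|\Delta x_j|\le2\eta$, and (6) gives $|\Delta u_j|\ge\tau-2\eta$.

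If $\tau\ge8\eta$, then $T_j\ge9/16-1/16=1/2$ on $A$, and
$$
\sum_jT_j\ge\frac{|A|}2-r(d-|A|)>\frac{(1+p)d}4-\frac{pd}2>0 .
$$
This contradicts Lemma 1(i). All rich windows therefore lie in $[(1-9V\epsilon)\kappa,\kappa]$, where $\kappa$ is the largest of their right endpoints.

Since $V^2=O(d)$, we have $9V\epsilon\le1/V$. By (7) and Proposition 1, the rich windows together give at most $1+\lceil1/p\rceil B_d$ patterns. ∎

### B. The Phase Transition

**Theorem 1 (Capacity).** For every $\chi>1$,
$$
B_d\le M_+(d,\chi)\le1+\lceil1/p\rceil B_d,\qquad M_\pm(d,\chi)=\Theta(B_d+\Lambda^d).
$$
As $d\to\infty$, there are three regimes.

1. If $\chi<3+2\sqrt2$, both capacities are $\Theta(d^{-1/2}b(p)^d)$, with $b(p)<2$.
2. If $\chi=3+2\sqrt2$, both are $\Theta(2^d)$.
3. If $\chi>3+2\sqrt2$, then $M_+=(1-o(1))2^d$ and $M_\pm=\Theta(\Lambda^d)$, with $2<\Lambda<3$.

*Proof.* The displayed bounds follow from Propositions 1–4 and Lemma 2. The value $\chi=3+2\sqrt2$ corresponds to $p=1/2$. In view of (2), it remains to locate $\Lambda$. The function $\psi(z)=z^{-1}+2z^{-1/p}$ is decreasing, and $\psi(\Lambda)=1$.

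We have $\psi(2)=1$ for $p=1/2$ and $\psi(2)>1$ for $p>1/2$. This settles the last two regimes.

For $p<1/2$ we have $0<r<1$, so $1+r>2^r$. Hence
$$
2b(p)^{-1/p}=2p(1+r)^{-1/r}<p,\qquad b(p)^{-1}=p^p(1-p)^{1-p}<1-p .
$$
Thus $\psi(b(p))<1$, that is, $\Lambda<b(p)$. ∎

### C. Localization and Quadratic Costs

The extremal costs use exponentially many scales. The next result shows that this cannot be avoided. Put $\kappa_{\max}=\|\nabla F(\mathbf 0)\|_\infty$, beyond which both paths vanish.

**Theorem 2 (Localization).** On either path the following hold.

(i) There is a set $\mathcal T\subset[0,\infty)$ of at most $d$ points such that, for every $\varepsilon\in(0,1)$, the parameters at distance at least $\varepsilon\kappa_{\max}$ from $\mathcal T$ give $O(d^{5/2}2^{pd}\log(2/\varepsilon))$ patterns.

(ii) If $F$ is quadratic, the entire path has $O(d^{7/2}2^{pd})$ patterns.

*Proof.* Put $K=\lceil pd\rceil+1$ and $c=1/(2K)$.

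*Step 1: monotone means.* Let $\mathbf a=-d\mathbf g/d\kappa$. Almost everywhere, $|a_j-1|=|u_j'|$ and $|x_j'|\le|a_j|$. So (4) gives $\|\mathbf a-\mathbf 1\|\le\delta\|\mathbf a\|$, which is equivalent to
$$
\|(1-p)\mathbf a-\mathbf 1\|^2\le pd .
$$
By Cauchy–Schwarz, the mean of any $K$ entries of $\mathbf a$ is at least $1-\sqrt{pd/K}\ge c$.

At each $\kappa$, sort the $g_j$, and let $A_i(\kappa)$ be the mean of those in positions $i,\dots,i+K-1$. Each $A_i$ is Lipschitz, and almost everywhere $-A_i'$ is the mean of $K$ entries of $\mathbf a$. Hence $A_i'\le-c$.

Let $\mathcal T$ consist of $0$ and the zeros of the $A_i$. Since $K\ge2$, it has at most $d$ points. With $D(\kappa)=\operatorname{dist}(\kappa,\mathcal T)$ we have $|A_i|\ge cD$. This includes an $A_i$ without a zero, which satisfies $A_i\le-c\kappa$.

If $K$ of the $g_j$ had modulus less than $cD$, then so would $K$ consecutive ones, and so would some $A_i$. The smaller margin of a two-sided coordinate is at most $-\kappa\le-D$. Therefore
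$$
\text{at most }K-1\text{ margins have modulus less than }cD(\kappa). \tag{8}
$$

*Step 2: general costs.* By (8) and Lemma 1(ii), at most $K-1$ margins vanish within distance $cD(\kappa)/(2V)$ of a point $\kappa\notin\mathcal T$. That interval carries at most $2^{K-1}=O(2^{pd})$ patterns.

Consider the parameters on one side of a point of $\mathcal T$ for which it is the nearest point. Geometric steps cover those with $\varepsilon\kappa_{\max}\le D\le\kappa_{\max}$ by $O((V/c)\log(2/\varepsilon))$ such intervals. Since $V/c=O(d^{3/2})$, this proves (i).

*Step 3: secants for quadratic costs.* The optimality conditions for a fixed pattern are now linear in $(\mathbf x,\kappa)$. Each pattern thus occupies an interval, on which the path is affine.

Fix $\kappa_0\in\mathcal T$ and one side of it. Put $t=\kappa-\kappa_0$, $\mathbf E=\nabla^2F-I$ and $\boldsymbol\alpha=(\mathbf u(\kappa)-\mathbf u(\kappa_0))/t$. On a segment with pattern $\mathbf s$, (3) reads $\mathbf x=\mathbf P\mathbf u-\kappa\mathbf s$, where $\mathbf P=\operatorname{diag}|\mathbf s|$. Define
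$$
\mathbf e=\mathbf x(\kappa_0)-\mathbf P\mathbf u(\kappa_0)+\kappa_0\mathbf s .
$$
Then $\mathbf x(\kappa)-\mathbf x(\kappa_0)=t\mathbf P\boldsymbol\alpha-t\mathbf s-\mathbf e$, so $|e_j|\le2V|t|$. Substituting into $t\boldsymbol\alpha=-\mathbf E(\mathbf x(\kappa)-\mathbf x(\kappa_0))$ gives
$$
\boldsymbol\alpha=(I+\mathbf{EP})^{-1}\mathbf E(\mathbf s+\mathbf e/t),\qquad
\|\boldsymbol\alpha'\|\le\frac\delta{1-\delta}\sum_j\frac{|e_j|}{t^2}.
$$
The entry $e_j$ depends only on $s_j$, so it takes at most three values. A nonzero value $e$ occurs only where $|t|\ge|e|/(2V)$, and it contributes at most $2V$ to $\int|e_j|t^{-2}\,dt$. The continuous function $\boldsymbol\alpha$ therefore has total variation $O(dV)$.

*Step 4: counting.* Each margin $h$ satisfies
$$
h(\kappa)/t=h(\kappa_0)/t+(\pm\alpha_j-1),\qquad|\pm\alpha_j-1|\le V .
$$
Clip the first term to $[-V-1,V+1]$ and call the resulting sum $\hat h$. The clipped term is monotone, so the vector of all $\hat h$ has total variation $O(dV)$ in the maximum norm. Moreover, either $\hat h=h/t$, or both have modulus at least $1$.

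Cut the range where $|t|=D(\kappa)$ into $O(dV/c)$ intervals on which every $\hat h$ oscillates by less than $c$. A margin that vanishes in such an interval satisfies $|h|<cD$ throughout it. By (8), the interval carries at most $2^{K-1}$ patterns. Summing over both sides of the points of $\mathcal T$, and adding these points themselves, proves (ii). ∎

**Remark 3 (Where the excess lies).** Every base in Theorem 1 exceeds $2^p$. Take $\log(1/\varepsilon)=e^{\gamma d}$ with a small $\gamma>0$. On an extremal path, all but an exponentially small fraction of the patterns then occur only within $\varepsilon\kappa_{\max}$ of $\mathcal T$. Theorem 1 thus concerns the exact path, and Theorem 2(i) limits what can be seen at finite resolution.

**Remark 4 (Numerical values).** The table evaluates the exponential bases. The first row is the nominal conditioning of [1], and the last row gives limits.

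| $L/\mu$ | $p$ | Quadratic (upper bound) | One-sided | Two-sided |
|---|---|---|---|---|
| $1.5$ | $1/25$ | $1.028$ | $1.183$ | $1.183$ |
| $3$ | $1/4$ | $1.189$ | $1.755$ | $1.755$ |
| $3+2\sqrt2$ | $1/2$ | $1.414$ | $2$ | $2$ |
| $5+2\sqrt6$ | $2/3$ | $1.587$ | $2$ | $2.315$ |
| $\to\infty$ | $1$ | $2$ | $2$ | $3$ |

## VI. Conclusion

For smooth strongly convex costs, the largest number of patterns on an $\ell_1$ path has been determined up to constants that depend only on the condition number. The one-sided and two-sided thresholds give the same order up to $L/\mu=3+2\sqrt2$ and separate exponentially beyond it. Reaching either capacity requires curvature that varies across many scales. The leading constants, except for $M_+$ above the transition, are not determined here. Neither is the capacity of structured classes such as ridge-regularized logistic losses.
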